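# Undecidability and Universality in Set-Based Biobjective Linear Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of an uncertain biobjective problem can be judged by the worst case of each objective (point-based robustness) or by its whole set of outcomes (set-based robustness). For mixed-integer linear problems, finite algorithms are known for the point-based concept. We show that they have no set-based counterpart. For every convex uncertainty set of sufficiently large fixed dimension, and with a fixed number of variables, it is undecidable whether a given solution is the only robust efficient one. In fact, every recursively enumerable set is a projection of a robust efficient set with one point removed. For bounded feasible sets the same question is coNP-hard, already with three integer variables and two uncertain parameters. For continuous problems with interval uncertainty, the robust efficient solutions on a face of the feasible polytope can form any compact semialgebraic set, and deciding whether there is one is $\exists\mathbb R$-complete. Finally, approximating the efficient set within $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/2}))$ solutions in the worst case.

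## 1 Introduction

Many decisions have to balance several objectives before the data are known. Multiobjective robust optimization offers two main ways of carrying the minmax principle over to this situation. *Point-based* efficiency (see [KL12]) replaces each objective by its own worst case. The resulting vector may combine scenarios that never occur together. *Set-based* efficiency (see [EIS14]) avoids this by comparing the sets of outcomes that can actually occur.

For biobjective mixed-integer linear problems, Chlumsky-Harttmann, Schmidt and Schöbel [CSS23] combine dichotomic search with optimization-pessimization or dualization. Their algorithms find all extreme supported nondominated points in the point-based sense. For continuous problems, interpolation then yields the entire Pareto frontier. They name the extension to set-based efficiency as a goal for further research. This paper shows that such an extension is impossible in several precise senses, summarized below.

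| Feasible set | Point-based, polytopal uncertainty | Set-based, polytopal uncertainty |
|---|---|---|
| mixed-integer, unbounded | decidable | uniqueness of an efficient solution is undecidable (Corollary 7) |
| integer, unbounded | decidable | existence of an efficient solution on a face is undecidable (Theorem 8) |
| three bounded integer variables | enumeration with polynomial delay | existence of a second efficient solution is NP-hard (Theorem 9) |
| polytope | represented by finitely many segments | arbitrary semialgebraic shapes, $\exists\mathbb R$-complete (Section 5) |

The first row is the main result. It also applies to the more modest task of finding the solutions of weighted-sum problems. Dichotomic search begins by testing whether one solution is optimal for all weights. For set-based weighted sums, no algorithm can perform this test.

Earlier work on set-based efficiency concentrates on scalarization. Ehrgott, Ide and Schöbel [EIS14] show that weighted sums and $\varepsilon$-constraints produce some efficient solutions, but not all. Bokrantz and Fredriksson [BF17] characterize efficiency through general scalarizing functions and introduce a hull-based variant. Eichfelder and Quintana [EQ24] approximate the weakly efficient set by deterministic problems with a growing number of objectives. On the complexity side, deterministic multiobjective integer programs are tractable in fixed dimension (see [DHK09]), and single-objective robust problems are classified in [PKGH26]. We know of no earlier undecidability or universality result for robust efficiency.

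Our reductions start from the theorems of Matiyasevich [Mat93], Manders and Adleman [MA78], and Mnëv [Mne88]. Jeroslow [Jer73] used the first of these for integer programs with quadratic constraints. Here all constraints are linear, and so are the objectives in every scenario. Multiplication therefore has to come from the notion of efficiency itself. In the main theorem we obtain all products from a single real weight, by adapting the familiar device of storing several integers as the digits of one number. In contrast, integer programs whose coefficients depend on a single *integer* parameter behave quasi-polynomially (see [She15, BGW17]).

Section 2 states the problem and collects two tools. Sections 3, 4 and 5 treat mixed-integer, integer and continuous problems, respectively. Section 6 considers approximation, and Section 7 lists open questions.

## 2 Problem definition and preliminaries

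**Uncertain biobjective linear problems.** An instance consists of

- a feasible set $\mathcal X=P\cap(\mathbb Z^{n_1}\times\mathbb R^{n-n_1})$, where $P$ is a polyhedron,
- a nonempty compact convex uncertainty set $\mathcal U\subseteq\mathbb R^m$, and
- an objective $f=(f_1,f_2)\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^2$ to be minimized, which is *biaffine*, i.e., affine in each of its two arguments.

Adding a coordinate fixed to $1$ to both $x$ and $\xi$ makes $f$ bilinear. If $P$ and $\mathcal U$ are polytopes, the instance thus satisfies the assumptions (BRO-1)–(BRO-3) of [CSS23].

**Robust efficiency.** Let $\mathbb R^2_\ge$ be the nonnegative quadrant, $\mathbb R^2_>$ its interior, and $\mathbb R^2_\succeq=\mathbb R^2_\ge\setminus\{0\}$. Following [EIS14], a solution $x\in\mathcal X$ is *weakly efficient*, *efficient*, or *strictly efficient* if no $x'\in\mathcal X\setminus\{x\}$ satisfies
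$$f(x',\mathcal U)\subseteq f(x,\mathcal U)-C$$
for $C=\mathbb R^2_>$, $C=\mathbb R^2_\succeq$, or $C=\mathbb R^2_\ge$, respectively. Each of these properties implies the one before it. Unless we say "point-based", efficiency always has this meaning. Hull-based efficiency for a finite scenario set is set-based efficiency for its convex hull, so our results apply to that concept too.

A set $\mathcal R$ of efficient solutions is *representative* if every efficient $x$ has some $x'\in\mathcal R$ with $f(x',\mathcal U)\subseteq f(x,\mathcal U)-\mathbb R^2_\ge$. Such a set contains all strictly efficient solutions.

**The point-based concept.** Point-based efficiency is Pareto optimality for the two functions $\max_{\xi\in\mathcal U}f_i(x,\xi)$. For rational data and a polytope $\mathcal U$, it is expressed by a first-order formula over $(\mathbb R,+,<,\mathbb Z)$, because only the vertices of $\mathcal U$ matter. This theory is decidable, and its definable subsets of $\mathbb N=\{1,2,\dots\}$ are ultimately periodic (see [Wei99]). For a fixed number of bounded integer variables and a polygon $\mathcal U$, the $\varepsilon$-constraint method with Lenstra's algorithm [Len83] lists all nondominated points with polynomial delay.

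**Weighted sums.** For $t\in[0,1]$ define
$$h(x,t):=\max_{\xi\in\mathcal U}\ \big(t f_1(x,\xi)+(1-t)f_2(x,\xi)\big).$$
The set-based weighted-sum problem of [EIS14] is
$$\mathrm{WS}(t)\qquad\min_{x\in\mathcal X}h(x,t).$$
Unlike the point-based weighted sum, it uses one scenario for both objectives. The function $h(x,\cdot)$ is continuous and convex. The following description of dominance by support functions is standard.

**Lemma 1.** *Let $x,x'\in\mathcal X$.*

1. *$f(x',\mathcal U)\subseteq f(x,\mathcal U)-\mathbb R^2_\ge$ if and only if $h(x',\cdot)\le h(x,\cdot)$ on $[0,1]$.*
2. *$f(x',\mathcal U)\subseteq f(x,\mathcal U)-\mathbb R^2_>$ if and only if $h(x',\cdot)<h(x,\cdot)$ on $[0,1]$.*
3. *If $\mathcal U$ is a polytope, $f(x',\mathcal U)\subseteq f(x,\mathcal U)-\mathbb R^2_\succeq$ if and only if $h(x',\cdot)<h(x,\cdot)$ on $(0,1)$.*

*In particular, a unique optimal solution of $\mathrm{WS}(t)$ is strictly efficient.*

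*Proof.* The set $F=f(x,\mathcal U)-\mathbb R^2_\ge$ is closed and convex. By separation,
$$F=\{y: ty_1+(1-t)y_2\le h(x,t)\text{ for all }t\in[0,1]\}.$$
This gives part 1 and the last sentence. A point $y$ lies in $f(x,\mathcal U)-\mathbb R^2_>$ exactly when $y+(\varepsilon,\varepsilon)\in F$ for some $\varepsilon>0$. By compactness of $[0,1]$, this means that all the displayed inequalities are strict, which gives part 2.

In part 3, the inclusion implies the strict inequalities because both weights are positive. Conversely, assume the strict inequalities and let $y\in f(x',\mathcal U)$. By continuity, $y\in F$. If $y\notin f(x,\mathcal U)-\mathbb R^2_\succeq$, then $y$ is a maximal point of the polygon $f(x,\mathcal U)$. Such a point maximizes a weighted sum with positive weights over the polygon. Hence $h(x',t)\ge h(x,t)$ for some $t\in(0,1)$, a contradiction. ∎

**Constructing instances.** We will specify $h$ instead of $f$. Given biaffine functions $r_0(x,t),\dots,r_m(x,t)$, put
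$$f_1(x,\xi)=r_0(x,1)+\sum_{j=1}^m\xi_jr_j(x,1),\qquad f_2(x,\xi)=r_0(x,0)+\sum_{j=1}^m\xi_jr_j(x,0).\tag{1}$$
Then $h=r_0+\max_{\xi\in\mathcal U}\sum_j\xi_jr_j$. For the cube $[-1,1]^m$ this is $r_0+\sum_{j\ge1}|r_j|$, and for the standard simplex it is $r_0+\max_{j\ge1}r_j$. The next lemma handles uncertainty sets of arbitrary shape.

**Lemma 2.** *Let $\mathcal U$ have nonempty interior in a space of dimension at least $m\ge1$. Let $0\in\mathcal X$, and let $r_0,\dots,r_m$ be rational biaffine functions that vanish for $x=0$. Put $h_0=r_0+\max_{j\ge1}|r_j|$. There is a rational biaffine $f$ with the following properties.*

1. *$h\ge h_0$, with equality wherever $r_1=\dots=r_m=0$.*
2. *If $h_0(x,t)>0$ for all $t\in(0,1)$, then $x$ is not efficient.*

*Proof.* Choose a rational interior point $\xi^0$ and a positive integer $M$ such that
$$\mathcal U_0=\operatorname{conv}\{\xi^0\pm e_j/M:1\le j\le m\}\subseteq\mathcal U.$$
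Use (1) with $M(\xi_j-\xi^0_j)$ in place of $\xi_j$. The weighted-sum function for $\mathcal U_0$ is $h_0$, and part 1 follows. Under the assumption of part 2 we have $x\neq0$. Lemma 1(3), applied to $\mathcal U_0$, gives
$$f(0,\mathcal U)=\{0\}\subseteq f(x,\mathcal U_0)-\mathbb R^2_\succeq\subseteq f(x,\mathcal U)-\mathbb R^2_\succeq.\qquad∎$$

## 3 Undecidability for mixed-integer problems

We use the Davis–Putnam–Robinson–Matiyasevich theorem, together with the usual reduction to degree two (see [Mat93]). It states that every recursively enumerable set $A\subseteq\mathbb N$ is the set of values of $z_1$ over the solutions of a finite system
$$\sum_{i,j=0}^k q^{(s)}_{ij}z_iz_j=0\quad\text{for all }s,\qquad z_0=1,\quad z_1,\dots,z_k\in\mathbb N,\tag{Q}$$
with integer coefficients. Section 3.1 turns (Q) into a robust linear problem, and Section 3.2 analyzes its efficient solutions.

### 3.1 Storing a solution in a weight

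We replace each product $z_iz_j$ by an integer variable $Z_{ij}$. The numbers $z_j$ will be the digits of the fractional part of $1/t$ in base $t^{-3}$. The fractional part of $z_i/t$ then has the digits $z_iz_j$, so a single weight can check all products. We need these digits to be unique, even in the presence of a small error.

**Lemma 3.** *Let $0<t\le1/4$, and let $d_0,\dots,d_k$ be integers with $|d_j|\le t^{-2}$ for $j\ge1$. If $\big|\sum_{j=0}^kd_jt^{3j}\big|\le t^{3k}/2$, then all $d_j$ are zero.*

*Proof.* If $d_j$ is the first nonzero coefficient, the sum has absolute value at least
$$t^{3j}\Big(1-\frac{t}{1-t^3}\Big)>\frac{t^{3k}}2.\qquad∎$$

**The feasible set.** Let $D=3k+2$. A solution $x$ consists of

- a symmetric integer matrix $(Z_{ij})_{0\le i,j\le k}$, where we write $z_j:=Z_{0j}$,
- integers $w_0,\dots,w_k$, and
- real numbers $\nu$, $\eta$ and $v_{il}$ for $0\le i\le k+2$ and $1\le l\le D$.

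The constraints are
$$0\le z_0\le1,\qquad Z_{ij}\ge z_0,\qquad \nu\ge8\sum_{i,j}Z_{ij},\qquad\sum_{i,j}q^{(s)}_{ij}Z_{ij}=0\ \text{ for all }s.\tag{2}$$
In particular, $0\in\mathcal X$.

**The objective.** Consider the following polynomials in $t$:
$$\begin{aligned}
p_i(x,t)&=z_i-w_it-\sum_{j=1}^kZ_{ij}t^{3j+1}\qquad(0\le i\le k),\\
p_{k+1}(x,t)&=z_0-\nu t,\\
p_{k+2}(x,t)&=\eta-z_0t^D.
\end{aligned}$$
Write $p_i=\sum_{l=0}^Dc_{il}(x)t^l$. The coefficients $c_{il}$ are linear in $x$. The variables $v_{il}$ serve to evaluate $p_i$ by Horner's rule. With $v_{i0}=v_{i,D+1}=0$, define
$$r_{il}(x,t)=c_{il}(x)+tv_{i,l+1}-v_{il}\quad(0\le l\le D),\qquad\delta(x,t)=(D+1)\max_{i,l}|r_{il}(x,t)|.$$
Each $r_{il}$ is biaffine. The sum $\sum_lt^lr_{il}$ telescopes to $p_i$, so
$$|p_i(x,t)|\le\delta(x,t)\qquad\text{for all } i\text{ and all }t\in[0,1].\tag{3}$$
Conversely, if all $p_i$ vanish at $t$, exactly one choice of $v$ gives $\delta=0$, namely $v_{il}=\sum_{l'\ge l}c_{il'}t^{l'-l}$.

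We apply Lemma 2 with $r_0=-\eta$ and the $(k+3)(D+1)$ functions $2(D+1)r_{il}$. Using (3) for $p_{k+2}$, we obtain
$$h(x,t)\ \ge\ h_0(x,t)=2\delta(x,t)-\eta\ \ge\ \delta(x,t)-z_0t^D.\tag{4}$$

### 3.2 The efficient solutions

We first show that only solutions of (Q) can compete with $x=0$.

**Lemma 4.** *Let $x\in\mathcal X\setminus\{0\}$ and $t\in(0,1]$ satisfy $h_0(x,t)\le0$. Then $z_0=1$, $t\le1/4$, and for all $i,j$,*
$$z_i\le1/t,\qquad w_i=z_iw_0,\qquad Z_{ij}=z_iz_j.$$
*In particular, $z$ solves* (Q).

*Proof.* By (4), $\delta\le z_0t^D$. Suppose $z_0=0$. Then $\delta=0$, and all $p_i$ vanish by (3). From $p_{k+1}=0$ we get $\nu=0$, and (2) gives $Z=0$. The remaining polynomials give $w=0$ and $\eta=0$, and hence $v=0$. This contradicts $x\neq0$.

Thus $z_0=1$ and $|p_i|\le t^D$ for all $i$. For $i=k+1$ this gives $\nu t\le2$. By (2),
$$1\le\sum_{i,j}Z_{ij}\le\frac1{4t},$$
which proves the bounds on $t$ and $z_i$. For $1\le i\le k$ we have
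$$\frac{p_i-z_ip_0}{t}=(z_iw_0-w_i)+\sum_{j=1}^k(z_iz_j-Z_{ij})\,t^{3j}.$$
Since $1+z_i\le1/(4t)$, the left-hand side has absolute value at most $(1+z_i)t^{D-1}\le t^{3k}/4$. The coefficients on the right are integers, and $|z_iz_j-Z_{ij}|\le t^{-2}$. By Lemma 3 they all vanish. The equations in (2) now state that $z$ solves (Q). ∎

Next, every solution of (Q) is singled out by some weight.

**Lemma 5.** *For every solution $z$ of* (Q) *there is a $t\in(0,1)$ such that $\mathrm{WS}(t)$ has a unique optimal solution, and this solution has $Z=zz^{\mathsf T}$.*

*Proof.* Set $Z=zz^{\mathsf T}$. The function $1/t-\sum_{j=1}^kz_jt^{3j}$ is continuous on $(0,1)$ and tends to infinity as $t\to0$. It therefore takes an integer value $w_0$ at some $t$ with $0<t\le1/(8\sum_{i,j}Z_{ij})$. Set $w_i=z_iw_0$, $\nu=1/t$ and $\eta=t^D$. Then (2) holds and all $p_i$ vanish. Choose $v$ so that $\delta=0$. By Lemma 2(1), the resulting solution $x$ has $h(x,t)=-t^D$.

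Let $x'\in\mathcal X$ satisfy $h(x',t)\le-t^D$. By (4), $z'_0=1$ and $\delta(x',t)=0$, and Lemma 4 applies to $x'$. Subtracting the equations $p_0(x,t)=0$ and $p_0(x',t)=0$ gives
$$(w'_0-w_0)+\sum_{j=1}^k(z'_j-z_j)t^{3j}=0.$$
By Lemma 3, $w'_0=w_0$ and $z'=z$. By Lemma 4, $w'=w$ and $Z'=Z$. Finally, $\delta(x',t)=0$ determines $\nu'$, $\eta'$ and $v'$. Hence $x'=x$. ∎

**Theorem 6.** *For every recursively enumerable $A\subseteq\mathbb N$ there is an $m_0$ with the following property. For every compact convex $\mathcal U\subseteq\mathbb R^m$ with nonempty interior and $m\ge m_0$, there is a mixed-integer instance with uncertainty set $\mathcal U$ and rational $P$ and $f$, in which $0$ is strictly efficient and*
$$A=\{z_1: x\neq0\text{ is efficient}\}=\{z_1: x\ne0\text{ is the unique optimum of some }\mathrm{WS}(t)\}.$$
*Here $z_1$ is one of the coordinates of $x$.*

*Proof.* Take the instance of Section 3.1. By Lemma 4, $h(x,1)>0=h(0,1)$ for all $x\ne0$, so $0$ is strictly efficient.

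If $x\neq0$ is efficient, Lemma 2(2) provides a $t\in(0,1)$ with $h_0(x,t)\le0$. Lemma 4 then gives $z_1\in A$. By Lemma 5, every element of $A$ is attained by a nonzero unique optimum of some $\mathrm{WS}(t)$. By Lemma 1, such an optimum is efficient. ∎

**Corollary 7.** *There are constants $n$ and $m_0$ such that, for every fixed $\mathcal U$ as in Theorem 6, no algorithm distinguishes the following cases for rational instances with $n$ variables.*

1. *The origin is the only efficient solution, and it is optimal for every $\mathrm{WS}(t)$.*
2. *The origin is strictly efficient, but another solution is the unique optimum of some $\mathrm{WS}(t)$.*

*Proof.* Let $A$ be recursively enumerable but undecidable. Given $a\in\mathbb N$, add the equation $z_0z_1-az_0^2=0$ to (Q). This changes neither the variables nor $f$. If $a\in A$, case 2 holds by Theorem 6. Otherwise case 1 holds by Lemmas 2 and 4, together with (4) for $t=0$. ∎

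These instances are trivial for the point-based concept. Its two objectives are $h(x,1)$ and $h(x,0)$. For $x\neq0$ the first is positive by Lemma 4, and the second is nonnegative by (4). So the origin attains the ideal point, the ideal point and domination properties used in [CSS23] hold, and dichotomic search stops after its lexicographic step.

## 4 Undecidability and hardness for integer problems

We now remove the continuous variables. Section 4.1 allows unbounded feasible sets, and Section 4.2 considers bounded ones.

### 4.1 Unbounded feasible sets

Without continuous variables, we check each product at a separate weight.

**Theorem 8.** *For every recursively enumerable $A\subseteq\mathbb N$ there is a rational pure integer instance, with a simplex as uncertainty set and a binary variable $\theta$, such that*
$$A=\{z_1:x\text{ is efficient and }\theta=0\}.$$
*Consequently, in some fixed dimension it is undecidable whether an efficient solution with $\theta=0$ exists.*

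*Proof.* We use a symmetric integer matrix $Z$ with $z_j=Z_{0j}$. It is subject to $z_0=1$, $Z_{ij}\ge z_i\ge1$, and the linear equations in (2). Define groups $\mathcal L_1,\dots,\mathcal L_E$ of affine functions of a real argument $\sigma$:

- The first two groups are $\mathcal L_1=\mathcal L_2=\{0\}$.
- Each entry $Z_{ij}$ has two groups, $\{Z_{ij}\}$ and $\{-Z_{ij}\}$.
- Each pair $i,j\ge1$ and each sign $\pm$ has a *test group*
$$\mathcal L_e=\{\,4Z_{ij}\sigma-z_i,\quad z_i-4Z_{ij}\sigma,\quad\pm(4z_j\sigma-1)+\theta_e\,\}.$$

Here the $\theta_e$ are binary variables with $\theta=\sum_e\theta_e\le1$. For $|\sigma|\le E+1$, all these functions are bounded in absolute value by $B=(4E+6)\sum_{i,j}Z_{ij}$. Add an integer variable $K$ and the linear constraint $K\ge4B$.

Put $\tau=(E+1)t$ and regard $h$ as a function of $\tau$. By (1), a simplex realizes
$$h(x,\tau)=\max_e\max_{\ell\in\mathcal L_e}\ \big(K(2e\tau-e^2-2)-\theta+\ell(\tau-e)\big).$$
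We have $2e\tau-e^2=\tau^2-(\tau-e)^2$. For $|\tau-e|\le1/4$, the first summand for group $e$ therefore exceeds that of every other group by at least $K/2\ge2B$. So on this interval the maximum is attained in group $e$.

Let $x$ have $\theta=0$. We claim that $x$ is efficient if and only if $Z=zz^{\mathsf T}$. In a test group, the first two functions vanish at $\sigma_0=z_i/(4Z_{ij})\in(0,1/4]$. There the third has the value $\pm(z_iz_j-Z_{ij})/Z_{ij}$.

Suppose $Z_{ij}\neq z_iz_j$. Choose the test group $e$ in which this value is negative. Since $z_j\le Z_{ij}$, its third function lies strictly below $|4Z_{ij}\sigma-z_i|$ for all $\sigma$. Setting $\theta_e=\theta=1$ leaves the corresponding term of $h$ unchanged and lowers all other terms by $1$. Thus $h$ decreases strictly everywhere, and $x$ is not efficient.

Now suppose $Z=zz^{\mathsf T}$, and let $x'$ satisfy $h(x',\cdot)<h(x,\cdot)$ on $(0,E+1)$. At $\tau=1$ and $\tau=2$ we get
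$$-K'-\theta'<-K,\qquad2K'-\theta'<2K.$$
Integrality forces $K'=K$ and $\theta'=1$. The groups $\{\pm Z_{ij}\}$ then give $|Z'_{ij}-Z_{ij}|<1$, so $Z'=Z$. Let $e$ be the test group with $\theta'_e=1$. The term of its third function is the same for $x$ and $x'$, and it attains $h(x,e+\sigma_0)$. This contradicts the strict inequality, so $x$ is efficient by Lemma 1(3).

The claim proves the first statement. Adding the constraint $z_1=a$ proves the second. ∎

### 4.2 Three bounded variables

Manders and Adleman [MA78] proved that the following problem is NP-complete: given $a,b,c\in\mathbb N$, is there an integer $z$ with $1\le z<c$ and $z^2\equiv a\pmod b$?

**Theorem 9.** *Fix any compact convex $\mathcal U\subseteq\mathbb R^2$ with nonempty interior. For instances with three bounded integer variables in which $0$ is efficient, it is NP-hard to decide whether there is a second efficient solution. Unless $\mathrm P=\mathrm{NP}$, neither a representative set nor the set of unique weighted-sum optima can be computed in time polynomial in the size of input and output.*

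*Proof.* For $x=(\theta,z,y)\in\mathbb Z^3$, abbreviate $Z=a\theta+by$. Let $\mathcal X$ be given by
$$0\le\theta\le1,\qquad\theta\le z\le(c-1)\theta,\qquad0\le Z\le c^2\theta.$$
The only feasible point with $\theta=0$ is the origin. Apply Lemma 2 to
$$r_0=-\frac{\theta}{4c^2},\qquad r_1=tz-(1-t)\theta,\qquad r_2=tZ-(1-t)z.$$
For $\theta=1$ we have $h(x,0)\ge1-1/(4c^2)>0$. Hence the origin is the unique optimum of $\mathrm{WS}(0)$.

Let $x\ne0$ be efficient. By Lemma 2(2), there is a $t\in(0,1)$ with $|r_1|,|r_2|\le1/(4c^2)$. Then $t(z+1)=1+r_1\ge3/4$, and
$$|Z-z^2|=\frac{|r_2-zr_1|}{t}\le\frac{(z+1)^2}{3c^2}<1.$$
Thus $Z=z^2$.

Conversely, let $x\neq0$ be feasible with $Z=z^2$, and put $t=1/(z+1)$. Then $r_1=r_2=0$ and $h(x,t)=-1/(4c^2)$. Every solution that is at least as good has $\theta=1$ and $r_1=r_2=0$. These equations determine $z$ and $y$, so $x$ is the unique optimum of $\mathrm{WS}(t)$.

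Hence the efficient solutions are exactly the unique weighted-sum optima. They are the origin and one point for each solution of the congruence. This proves NP-hardness. An output-polynomial algorithm would decide the congruence: run it for the time allowed for the output $\{0\}$, and check whether it stops with that output. ∎

## 5 Universality for continuous problems

In this section $\mathcal X$ is a polytope and $\mathcal U$ is a cube. For a deterministic multiobjective linear program, the efficient set is a union of faces of $\mathcal X$. We show that interval uncertainty destroys this structure completely.

### 5.1 Prescribing the dominance relation

The following lemma combines many separate comparisons in one biobjective instance.

**Lemma 10.** *Let $\gamma$ and $a_e,b_e$ for $e=1,\dots,E$ be affine functions with $|b_e|\le2a_e$ on $\mathcal X$. Put*
$$\varphi_e(x,\sigma)=\gamma(x)+|a_e(x)\sigma-b_e(x)|,\qquad\sigma\in[-2,2].$$
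*There is an instance with $\mathcal U=[-1,1]^{3E}$ in which the following hold for all $x,x'\in\mathcal X$.*

1. *$h(x',\cdot)\le h(x,\cdot)$ if and only if $\varphi_e(x',\sigma)\le\varphi_e(x,\sigma)$ for all $e,\sigma$.*
2. *$h(x',\cdot)<h(x,\cdot)$ holds on $(0,1)$ if and only if it holds on $[0,1]$, and this is the case if and only if $\varphi_e(x',\sigma)<\varphi_e(x,\sigma)$ for all $e,\sigma$.*

*For rational data, the instance can be constructed in polynomial time.*

*Proof.* Put $\tau=(5E+5)t$. Call $[5e-2,5e+2]$ the $e$-th cell, and let $J$ be the set of the $2E$ cell endpoints. Let $\psi(x,\tau)$ be continuous in $\tau$, equal to $\varphi_e(x,\tau-5e)$ on cell $e$, affine between consecutive cells, and constant before the first and after the last cell. Consider
$$\psi(x,\tau)-\sum_e|a_e(x)(\tau-5e)-b_e(x)|.\tag{5}$$
On cell $e$, the $e$-th absolute value cancels. Where $|\tau-5e|\ge2$, it equals
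$$|\tau-5e|\,a_e(x)-\operatorname{sign}(\tau-5e)\,b_e(x).$$
So (5) is piecewise affine in $\tau$ with breakpoints in $J$, and its values on $J\cup\{0,5E+5\}$ are affine in $x$.

The functions $1$, $\tau$ and $|\tau-j|$ for $j\in J$ form a basis of the continuous piecewise affine functions with these breakpoints. Hence (5) equals $r_0(x,\tau)+\sum_{j\in J}\kappa_j(x)|\tau-j|$, with $r_0$ biaffine and all $\kappa_j$ affine. Choose a constant $K$ with $\kappa_j+K\ge0$ on $\mathcal X$ for all $j$. By (1), the cube realizes
$$h=r_0+\sum_e|a_e(x)(\tau-5e)-b_e(x)|+\sum_{j\in J}|(\kappa_j(x)+K)(\tau-j)|=\psi+K\sum_{j\in J}|\tau-j|.$$
The last term does not depend on $x$. Outside the cells, $\psi(x',\tau)-\psi(x,\tau)$ is a convex combination of its values on $J$. All cells lie in the interior of the range of $\tau$. Both assertions follow. ∎

### 5.2 The shape of the efficient set

If $a\sigma-b$ is bounded in absolute value by $|\sigma-s|$, then $b=sa$. Dominance can therefore force a multiplication by $s$. Repeating this evaluates polynomials.

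**Theorem 11.** *Let $g_{il}$, for $i=1,\dots,I$ and $l=1,\dots,L$, be real polynomials in $k$ variables. There is an instance with a cube $\mathcal U$ and $\mathcal X=[0,1]^k\times Q$, where $Q$ is a polytope with vertex $0$, such that for every $s\in[0,1]^k$:*

1. *$(s,0)$ is efficient if and only if it is weakly efficient, and this is the case if and only if every $i$ has an $l$ with $g_{il}(s)\le0$.*
2. *$(s,0)$ is strictly efficient if and only if every $i$ has an $l$ with $g_{il}(s)<0$.*

*For rational polynomials of bounded degree, the instance can be constructed in polynomial time.*

*Proof.* Let $d\ge1$ bound the degrees, and let $G$ bound the sum of the absolute coefficients of each $g_{il}$. Put $M=1+2dIG$. The coordinates of $Q$ are $\theta_i\in[0,1]$ and $u_{i\alpha}\in[0,1/2]$, where $\alpha$ ranges over the exponent vectors with $|\alpha|\le d$. For $g=\sum_\alpha g_\alpha s^\alpha$ write $g[u_i]=\sum_\alpha g_\alpha u_{i\alpha}$. The remaining constraints of $Q$ are
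$$g_{il}[u_i]\ge M\theta_i\qquad\text{for all }i,l.$$
The origin is a vertex of $Q$.

Let $\theta=\sum_i\theta_i$. Apply Lemma 10 with $\gamma=-\theta$ and the following pairs $(a_e,b_e)$:
$$(1,\ s_j)\quad\text{for all }j,\qquad\quad(1-u_{i\alpha},\ s_j-u_{i,\alpha+e_j})\quad\text{for all }i,j\text{ and }|\alpha|<d.$$
They satisfy $|b_e|\le1\le2a_e$. At $x=(s,0)$, each $\varphi_e(x,\sigma)$ equals $|\sigma-s_j|$ for the corresponding index $j$.

Suppose that some $i$ has $g_{il}(s)\ge0$ for all $l$. Obtain $x'$ from $x$ by setting $u_{i\alpha}=s^\alpha/2$ for this $i$ and all $\alpha$. Then $x'\in\mathcal X\setminus\{x\}$. Each $\varphi_e$ either stays the same or becomes $(1-u_{i\alpha})|\sigma-s_j|$, so $x$ is not strictly efficient. If all $g_{il}(s)$ are positive for this $i$, we can also choose $\theta_i>0$. Then all $\varphi_e$ decrease strictly, and $x$ is not weakly efficient.

Conversely, let $x'=(s',u,(\theta_i)_i)\neq x$ satisfy $\varphi_e(x',\cdot)\le\varphi_e(x,\cdot)$ for all $e$. Evaluating at $\sigma=s_j$ gives
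$$|s_j-s'_j|\le\theta,\qquad|s_j-s'_j+u_{i,\alpha+e_j}-s_ju_{i\alpha}|\le\theta.\tag{6}$$
Hence $|u_{i,\alpha+e_j}-s_ju_{i\alpha}|\le2\theta$. Since $s\in[0,1]^k$, induction gives $|u_{i\alpha}-s^\alpha u_{i0}|\le2|\alpha|\theta$. Consequently,
$$u_{i0}\,g_{il}(s)\ge M\theta_i-2dG\theta\qquad\text{for all }i,l.\tag{7}$$

- If $\theta>0$, choose $i$ with $\theta_i\ge\theta/I$. By (7), $g_{il}(s)>0$ for all $l$.
- If $\theta=0$, then $s'=s$ and $u_{i\alpha}=s^\alpha u_{i0}$. Since $x'\neq x$, some $u_{i0}$ is positive. For this $i$, (7) gives $g_{il}(s)\ge0$ for all $l$.

This proves part 2. If $x$ is not efficient, Lemmas 1 and 10 provide an $x'$ for which the inequalities (6) are strict. Then $\theta>0$, which proves part 1. ∎

**Corollary 12.** *A set $S\subseteq[0,1]^k$ occurs as the set of weakly efficient solutions on a face $[0,1]^k\times\{0\}$ of a continuous instance with interval uncertainty if and only if $S$ is closed and semialgebraic. Every such $S$ also occurs as the set of efficient solutions on such a face.*

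*Proof.* The weakly efficient set is semialgebraic by the Tarski–Seidenberg theorem. It is closed because the condition in Lemma 1(2) is open in $x$. Conversely, every open semialgebraic set is a finite union of sets of the form $\{s:g_1(s)>0,\dots,g_L(s)>0\}$ (see [BCR98, Theorem 2.7.2]). Apply this to $\mathbb R^k\setminus S$ and use Theorem 11(1). ∎

For example, a face of a rational instance can contain exactly one efficient solution, which is irrational. The next corollary shows that the two finiteness properties behind the algorithms of [CSS23, Lemmas 15 and 16] both fail.

**Corollary 13.** *There is a rational continuous instance with interval uncertainty for which no representative set is a finite union of polyhedra, and no finite scenario set $\mathcal U'\subseteq\mathcal U$ yields the same efficient set as $\mathcal U$.*

*Proof.* Apply Theorem 11 to the single polynomial $(s_1-\frac12)^2+(s_2-\frac12)^2-\frac14$. A representative set meets the face $[0,1]^2\times\{0\}$ in a set between the open and the closed disc. No finite union of polyhedra does so.

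For finite $\mathcal U'$, efficiency is a first-order statement built from linear inequalities. By Fourier–Motzkin elimination, the efficient set is then a finite Boolean combination of half-spaces. Its intersection with the face cannot be a disc. ∎

### 5.3 Searching the efficient set

The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the existential theory of the reals.

**Theorem 14.** *Given a rational continuous instance with $\mathcal U=[-1,1]^m$ and a face of $\mathcal X$, it is $\exists\mathbb R$-complete to decide whether the face contains an efficient solution. The same holds for weak and for strict efficiency.*

*Proof.* Solvability in $[1/2,2]^k$ of equations of the forms $y_i=1$, $y_i+y_j=y_l$ and $y_iy_j=1$ is $\exists\mathbb R$-complete (see [AAM22]). Rescale to the unit cube and write each equation as two inequalities. Theorem 11(1) gives hardness for efficiency and weak efficiency.

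The existence of points in the plane with a prescribed nonzero orientation for every triple is also $\exists\mathbb R$-complete (see [Mne88, Sho91]). This is a system of strict quadratic inequalities, and any realization can be moved into the unit square. Theorem 11(2) gives hardness for strict efficiency.

For membership it suffices to give a real certificate that a real RAM checks in polynomial time (see [EHM20]). The certificate contains a point $x$ of the face. Let $T$ consist of $0$, $1/2$, $1$ and the at most $m$ breakpoints of $h(x,\cdot)$. Between consecutive points of $T$, the function $h(x',\cdot)-h(x,\cdot)$ is convex. The conditions of Lemma 1 can therefore be tested on $T$ alone, with weak inequalities at $0$ and $1$ in part 3.

Introduce one variable for each absolute value. The existence of a dominating $x'$ then becomes a system of weak and strict linear inequalities of polynomial size. For strict efficiency we use $2n$ such systems to express $x'\neq x$. By Motzkin's transposition theorem, infeasibility is certified by multipliers, which complete the certificate. ∎

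## 6 Approximating the efficient set

In view of these results, it is natural to settle for approximation. Assume $f(\mathcal X,\mathcal U)\subseteq[0,1]^2$. Call $\mathcal R\subseteq\mathcal X$ an *$\varepsilon$-approximation* if every $x\in\mathcal X$ has some $x'\in\mathcal R$ with
$$f(x',\mathcal U)\subseteq f(x,\mathcal U)+(\varepsilon,\varepsilon)-\mathbb R^2_\ge,$$
or equivalently $h(x',\cdot)\le h(x,\cdot)+\varepsilon$. For the point-based concept, the grid argument of Papadimitriou and Yannakakis [PY00] shows that $O(1/\varepsilon)$ solutions suffice. We replace their grid by Bronshtein's covering [Bro76]: the convex $1$-Lipschitz functions $[0,1]\to[0,1]$ can be covered by $\exp(O(\varepsilon^{-1/2}))$ balls of radius $\varepsilon$ in the supremum norm.

**Theorem 15.** *Every such instance has an $\varepsilon$-approximation of size $\exp(O(\varepsilon^{-1/2}))$. There are continuous instances with interval uncertainty that require size $\exp(\Omega(\varepsilon^{-1/2}))$. Both implied constants are absolute.*

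*Proof.* Every $h(x,\cdot)$ belongs to Bronshtein's class. Cover the class by balls of radius $\varepsilon/2$ with continuous piecewise affine centers. For each center $g$, select a solution $x'$ with $h(x',\cdot)\le g+\varepsilon/2$, if there is one. By convexity, this condition need only be imposed at $0$, $1$ and the breakpoints of $g$, so it is a robust linear feasibility problem over $\mathcal X$. If $h(x,\cdot)$ lies in the ball around $g$, then $x'$ exists and $h(x',\cdot)\le h(x,\cdot)+\varepsilon$.

For the lower bound let $\mathcal X=[0,1]^k$, and put $y_0=0$, $y_{2j-1}=x_j$ and $y_{2j}=1-x_j$. Let $h(x,\cdot)$ interpolate the values $(i^2+y_i)/(4k^2)$ linearly between the points $t_i=i/(2k)$, $i=0,\dots,2k$. The second differences of these values lie in $[0,1/k^2]$. Hence
$$h(x,t)=r_0(x,t)+\sum_{i=1}^{2k-1}\kappa_i(x)|t-t_i|$$
with biaffine $r_0$ and affine $\kappa_i\in[0,1/k]$. By (1), a cube realizes $h$ with all outcomes in $[-4,4]^2$. Rescale this square to $[0,1]^2$. Then $h(x',\cdot)\le h(x,\cdot)+\varepsilon$ implies $\|x'-x\|_\infty\le32k^2\varepsilon$. For the largest $k$ with $64k^2\varepsilon<1$, the $2^k$ vertices of $\mathcal X$ need pairwise different representatives. ∎

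## 7 Conclusions and further research

Over a convex uncertainty set, comparing outcome sets introduces multiplication into an otherwise linear model. With continuous variables, this produces arbitrary semialgebraic sets. With integer variables, it produces arbitrary recursively enumerable sets. An exact method in the style of [CSS23] therefore has no termination test for unbounded mixed-integer problems. For bounded problems it cannot be output-polynomial, even in dimension three, unless $\mathrm P=\mathrm{NP}$. For continuous problems it cannot describe a representative set by interpolation.

Several questions remain. We have not tried to minimize the dimensions in Corollary 7, and we do not know how many uncertain parameters undecidability requires. For pure integer problems, Theorem 8 concerns efficient solutions on a given face, and we leave open whether uniqueness is undecidable there too. Finally, all our constructions use at least two uncertain parameters. Problems with a single uncertain parameter are thus a natural place to look for exact set-based algorithms.
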